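# On the Memory–Sample Trade-off of Temporal Difference Methods for Policy Evaluation with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning with $d$ linear features stores $d$ numbers and can diverge off-policy. Gradient TD methods restore convergence by storing a second weight vector. We determine whether this vector is needed, and what it is worth in samples, for all linear update rules with coefficients that depend arbitrarily on time and on the current features. Accuracy is measured by the largest mean squared error of a predicted value. With $k$ auxiliary scalars, the optimal asymptotic sample complexity is $\Theta(\lceil d/k\rceil)$ times that of least-squares TD. In particular, one scalar suffices for almost sure convergence and for error $O(1/t)$, even along a single trajectory, while with none this rate is impossible. The lower bound persists under $kd$ bits of problem-specific tuning. For on-policy data with discount $\gamma$, the factor is $\Theta(\min\{\lceil d/k\rceil,1/(1-\gamma)\})$. Finally, time-invariant rules need exactly $d$ auxiliary scalars to be stable and correct off-policy, so gradient TD is minimal among them.

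## 1 Introduction

Temporal difference learning estimates the value of a policy from a stream of transitions (Sutton, 1988). With $d$ linear features it stores one vector of $d$ weights, but it can diverge when the transitions are collected off-policy (Baird, 1995; Tsitsiklis and Van Roy, 1997). The standard remedies pay in memory. Least-squares TD (LSTD) stores a $d\times d$ matrix (Bradtke and Barto, 1996). Gradient TD (GTD) and its descendants store a second weight vector (Sutton et al., 2008, 2009; Ghiassian et al., 2020). In this work, we determine how much of this additional memory is necessary.

Removing the second vector has been a recurring goal. Emphatic TD learns one weight vector, but it converges to a reweighted fixed point and uses products of importance ratios whose variance can be infinite (Sutton et al., 2016). Yao (2023) replaces the second vector by a buffer of past transitions, and Qian and Zhang (2025) need a buffer of only polylogarithmic length. To our knowledge, no linear rule storing fewer than $2d$ numbers was known to reach the TD fixed point on every off-policy problem, and no lower bound excluded one. The same question arises on-policy. There, TD matches the accuracy of LSTD after iterate averaging (Polyak and Juditsky, 1992), which again takes a second vector.

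We study rules that are linear in the stored numbers, which we call registers, and in the reward. Some restriction is needed, since a discontinuous rule can pack many numbers into the digits of one. The linear class contains TD, residual gradient, GTD, GTD2 and TDC, with any schedule of step-sizes, preconditioners, momentum, averaging or target updates.

**Memory versus Samples.** We give an algorithm with $d+k$ registers and $O(d)$ work per transition whose asymptotic risk is at most $\lceil d/k\rceil$ times the worst-case risk of LSTD. We then prove that no linear rule improves on this factor by more than a constant. The lower bound follows from one generic theorem, which we specialize to off-policy data, to rules tuned by an oracle, and to on-policy data. Our algorithm follows a schedule, and we show that this is unavoidable below $2d$ registers. Table 1 collects the results.

| Data | Rules with $d+k$ registers | Optimal risk relative to LSTD | Result |
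|---|---|---|---|
| Off-policy | Linear, $k=0$ | $\infty$ | Corollary 1 |
| Off-policy | Linear, $k\ge1$ | $\Theta(\lceil d/k\rceil)$ | Corollary 1 |
| Off-policy | Best of $2^m$ linear rules | $\Omega\big(d/(k+m/d)\big)$ | Corollary 2 |
| On-policy | Linear, $k\ge0$ | $\Theta(\min\{\lceil d/k\rceil,1/(1-\gamma)\})$ | Corollary 3 |
| Off-policy | Time-invariant, $k<d$ | Unstable or incorrect on some problem | Theorem 3 |

*Table 1: The price of limited memory. The risk is defined in (3), and the parameter ranges are given in the statements.*

Our algorithm combines known devices. It sweeps through blocks of equations, as in block Kaczmarz methods (Elfving, 1980). It estimates the two factors of the GTD gradient from separate samples, as do Yao (2023) and Qian and Zhang (2025). It lengthens the inner estimation loop with the outer index so that the error in the search direction vanishes, as Kumar et al. (2023) do for actor-critic.

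The lower bounds are the main contribution. Existing memory–sample bounds for regression count bits and apply to all algorithms (Steinhardt and Duchi, 2015; Sharan et al., 2019), but they do not distinguish one weight vector from two. Closer in form are the lower bounds of Arjevani et al. (2016) for linear iterations in noiseless optimization. Our potential function is the log-volume of an error covariance, a device familiar from data-rate theorems in control (Nair and Evans, 2004). The new step is a rank constraint that ties the decrease of this volume to the number of registers.

Section 2 defines the problem, and Section 3 derives the algorithm. Section 4 presents the generic lower bound, which Section 5 specializes. Section 6 treats time-invariant rules, and Section 7 discusses the scope of the results.

## 2 Policy Evaluation

Fix a target policy and a discount $\gamma\in(0,1)$. The value of a state with features $\phi\in\mathbb R^d$ is approximated by $\theta^\top\phi$. A transition $(\phi,r,\phi')$ consists of the features of a sampled state, a reward, and the features of the successor under the target policy. Put $\psi=\phi-\gamma\phi'$ and

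$$A=\mathbb E[\phi\psi^\top],\qquad b=\mathbb E[r\phi],\qquad \theta_*=A^{-1}b,\qquad \Sigma=\mathbb E\big[(r-\psi^\top\theta_*)^2\phi\phi^\top\big].\tag{1}$$

The vector $\theta_*$ is the TD fixed point. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1.** The transitions $(\phi_t,r_t,\phi_t')$, $t\ge0$, are i.i.d., and for given $\sigma,\nu>0$:

(i) $\|\phi\|\le1$, $\|\phi'\|\le1$, and $r$ is bounded;

(ii) the smallest singular value of $A$ is at least $\sigma$;

(iii) $\Sigma\preceq\nu I$.

This is the sampling model of Sutton et al. (2008). Let $\mathcal P_{\rm off}$ be the set of laws satisfying Assumption 1. Let $\mathcal P_{\rm on}$ be the subset in which $\phi$ and $\phi'$ have the same law, as they do under stationary on-policy sampling. The nuclear norm of $A$ is at most $2$, so necessarily $\sigma\le2/d$.

A *linear rule with $N$ registers* is a recursion

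$$x_{t+1}=M_t(\phi_t,\phi_t')\,x_t+r_t\,h_t(\phi_t,\phi_t'),\qquad \theta_t=L_tx_t,\qquad x_t\in\mathbb R^N.\tag{2}$$

The initial state $x_0$, the matrices $L_t$, and the measurable functions $M_t$ and $h_t$ are deterministic and otherwise arbitrary. They may depend on $d,\gamma,\sigma,\nu$. As with any step-size schedule, the time index is available for free. We write $N=d+k$.

The risk of a rule on a problem $P$ is the largest mean squared error of a predicted value:

$$\mathcal R_t(P)=\max_{\|u\|\le1}\mathbb E\big(u^\top\theta_t-u^\top\theta_*\big)^2,\qquad \mathcal R(P)=\limsup_{t\to\infty}\,t\,\mathcal R_t(P).\tag{3}$$

Thus $\mathcal R(P)/\epsilon$ is the asymptotic number of transitions after which the risk stays below $\epsilon$. Define

$$\mathcal R^*_{\rm off}(k)=\inf_{\text{rules with }d+k\text{ registers}}\ \sup_{P\in\mathcal P_{\rm off}}\mathcal R(P),$$

and define $\mathcal R^*_{\rm on}(k)$ likewise. The limiting normal law of LSTD has covariance $A^{-1}\Sigma A^{-\top}$, whose norm is at most $\nu/\sigma^2$. This is our unit of comparison.

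## 3 From Gradient TD to Block Gradient TD

Write $A_t=\phi_t\psi_t^\top$, $b_t=r_t\phi_t$ and $g_t=b_t-A_t\theta_*$. GTD descends the objective $\frac12\|b-A\theta\|^2$ through the updates

$$z_{t+1}=z_t+\beta_t(b_t-A_t\theta_t-z_t),\qquad \theta_{t+1}=\theta_t+\alpha_tA_t^\top z_t.\tag{4}$$

The second vector $z_t$ tracks all $d$ coordinates of the residual $b-A\theta_t$.

For $k\ge1$, partition the coordinates into $q=\lceil d/k\rceil$ blocks of size at most $k$. Let $E_i$ be the matrix that extracts block $i$, and let $\Pi_i=E_i^\top E_i$. The descent direction is

$$A^\top(b-A\theta)=\sum_{i=1}^qA^\top E_i^\top\,E_i(b-A\theta),$$

and each summand involves at most $k$ coordinates of the residual. Algorithm 1 handles the summands in turn. A read phase estimates one block of the residual, and a shorter write phase applies it.

> **Algorithm 1: Block Gradient TD**
>
> **Require:** initial weights $\theta$, step-sizes $\eta_j=\eta/j$.
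>
> **For** each sweep $j=1,2,\dots$ and each block $i=1,\dots,q$:
>
> 1. Set $z\leftarrow0$.
> 2. *Read.* For each of the next $j^3$ transitions, set $z\leftarrow z+j^{-3}E_i(b_t-A_t\theta)$.
> 3. *Write.* For each of the next $j^2$ transitions, set $\theta\leftarrow\theta+\eta_j\,j^{-2}A_t^\top E_i^\top z$.

This is a linear rule with at most $d+k$ registers. Since $A_t$ has rank at most one, each update takes $O(d)$ operations. Our analysis also covers a single off-policy trajectory with importance ratios $w_t$.

**Assumption 2.** The pair $(A_t,b_t)=(w_t\phi_t\psi_t^\top,\,w_tr_t\phi_t)$ is a function of the state $Y_t$ of a finite irreducible Markov chain. Conditions (ii) and (iii) of Assumption 1 hold, where $A$ and $b$ are the stationary means and $\Sigma=\lim_n n^{-1}\mathrm{Cov}(\sum_{t<n}g_t)$.

**Lemma 1.** *Let Assumption 1 or 2 hold. Let $\hat A$ and $\hat g$ be the averages of $A_s$ and $g_s$ over $t\le s<t+n$, and let $\mathbb E_t$ condition on the history before time $t$. There is a constant $C$ such that, for all $t$ and $n$,*

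$$\mathbb E_t\|\hat A-A\|^2\le\frac Cn,\qquad \|\mathbb E_t\hat g\|\le\frac Cn,\qquad \mathbb E_t[\hat g\hat g^\top]\preceq\Big(\frac\nu n+\frac C{n^{3/2}}\Big)I.$$

*Proof.* The i.i.d. case is immediate. In the Markov case, let $K$ be the transition kernel. Every function $f$ with stationary mean zero has the form $f=F-KF$. Therefore

$$\sum_{s=t}^{t+n-1}f(Y_s)=\sum_{s=t}^{t+n-1}\big[F(Y_{s+1})-KF(Y_s)\big]+F(Y_t)-F(Y_{t+n}),$$

which is a martingale with bounded increments plus a bounded term. This gives the first two bounds.

For $f=g$, let $V(Y_s)$ be the conditional covariance of an increment, and let $\bar V$ be its stationary mean. The same decomposition applied to $V-\bar V$ gives $\mathbb E_t\sum_sV(Y_s)=n\bar V+O(1)$. By Cauchy–Schwarz, $n^2\,\mathbb E_t[\hat g\hat g^\top]=n\bar V+O(\sqrt n)$. Hence $\bar V=\Sigma$, and the third bound follows. ∎

**Theorem 1.** *Let Assumption 1 or 2 hold, and let $k\ge1$.*

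*(i) For every $\eta>0$, the weights of Algorithm 1 converge to $\theta_*$ almost surely.*

*(ii) For $\eta=4/\sigma^2$, the risk satisfies $\mathcal R(P)\le\lceil d/k\rceil\,\nu/\sigma^2$.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** The algorithm uses no projection and no knowledge of the mixing time. Part (i) requires no knowledge of the problem at all.

## 4 Lower Bound for Generic Linear Rules

A rule with risk $O(1/t)$ must shrink its error in all $d$ directions. A gain that does not depend on the problem cannot do this, because it expands volume under $-A$ as much as it contracts volume under $A$, to first order. We show that $k$ auxiliary registers can correct the gain only by a matrix of rank $k$. The argument applies to any family of the following kind.

**Assumption 3.** The law $Q$ is supported on finitely many pairs $(\phi,\phi')$ of vectors of norm at most one, $\mathcal O$ is a set of orthogonal $d\times d$ matrices, and $\kappa>0$. Each $O\in\mathcal O$ has a positive probability density $f_O$ with respect to $Q$ such that:

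(i) $\mathbb E_Q[\phi\phi^\top]=\mathbb E_Q[f_O\,\phi\phi^\top]=\kappa I$ and $\mathbb E_Q[\phi\phi^\top/f_O]\preceq\frac43\kappa I$;

(ii) $\mathbb E_Q[f_O\,\phi\psi^\top]=\sigma O$.

For $\vartheta\in\mathbb R^d$, let $P_{O,\vartheta}$ be the problem with features drawn from $f_OQ$ and reward

$$r=\frac\sigma\kappa\,\frac{\phi^\top O\vartheta}{f_O(\phi,\phi')}+\zeta,\tag{5}$$

where $\zeta$ is independent of the features and uniform on $\pm\sqrt{2\nu/(3\kappa)}$. Then $A=\sigma O$ and $b=\sigma O\vartheta$, so $\theta_*=\vartheta$. At $\vartheta=0$ we have $\Sigma=\frac23\nu I$. By continuity, $P_{O,\vartheta}\in\mathcal P_{\rm off}$ for all $\vartheta$ in a ball around zero.

The division by $f_O$ in (5) makes the mean reward enter a rule through a matrix that does not depend on $O$, namely

$$H_t=\frac\sigma\kappa\,\mathbb E_Q[h_t\phi^\top].$$

Let $\bar M_t=\mathbb E_Q[f_OM_t]$. Starting from the empty matrix $W_0$, define

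$$W_{t+1}=\big[\,\bar M_tW_t,\ \ H_tO\,\big]\in\mathbb R^{N\times(t+1)d}.\tag{6}$$

Let $J_t\in\mathbb R^{td\times d}$ be a stack of $t$ identity matrices, and put $\tau=\nu/(2\sigma^2)$.

**Lemma 2.** *Under $P_{O,\vartheta}$,*

$$\mathbb E x_t=\bar M_{t-1}\cdots\bar M_0x_0+W_tJ_t\vartheta,\qquad \mathrm{Cov}(x_t)\succeq\tau\,W_tW_t^\top.$$

*Proof.* The current transition is independent of $x_t$, and $\mathbb E[r_th_t]=H_tO\vartheta$. This gives the mean.

The term $\zeta_th_t$ is uncorrelated with the rest of $x_{t+1}$. The covariance of the rest dominates that of its conditional mean given $x_t$. Hence

$$\mathrm{Cov}(x_{t+1})\succeq\bar M_t\,\mathrm{Cov}(x_t)\,\bar M_t^\top+\frac{2\nu}{3\kappa}\,\mathbb E_Q[f_Oh_th_t^\top].$$

For any $u$ and any unit vector $v$, Cauchy–Schwarz and Assumption 3(i) give

$$(u^\top H_tv)^2\le\frac{\sigma^2}{\kappa^2}\,\mathbb E_Q\big[f_O(u^\top h_t)^2\big]\,\mathbb E_Q\big[(\phi^\top v)^2/f_O\big]\le\frac{4\sigma^2}{3\kappa}\,\mathbb E_Q\big[f_O(u^\top h_t)^2\big].$$

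So the last term of the covariance recursion dominates $\tau H_tH_t^\top=\tau(H_tO)(H_tO)^\top$. Induction completes the proof. ∎

We say that a rule *serves $O$ at level $\Lambda$* if the set $\{\vartheta:\mathcal R(P_{O,\vartheta})<\tau\Lambda\}$ affinely spans $\mathbb R^d$.

By Lemma 2, the registers behave like a linear summary $W_t$ of $t$ noisy observations of $\vartheta$. In the next lemma, $\Gamma_t$ is the covariance of the best unbiased linear estimate from that summary, and $G_t$ is the weight it gives to a new observation.

**Lemma 3.** *Suppose that a rule with $d+k$ registers serves $O$ at level $\Lambda$. Then $\Lambda\ge1$ and $T_t:=L_tW_tJ_t\to I$. Moreover, for all large $t$ there are $d\times d$ matrices $G_t$ and $0\prec\Gamma_t\preceq(\Lambda/t)I$ such that*

$$\operatorname{rank}\big(T_{t+1}G_t-L_{t+1}H_tO\big)\le k,\tag{7}$$

$$\log\det\Gamma_t-\log\det\Gamma_{t+1}\le2\operatorname{tr}G_t-\Big(\frac t\Lambda-2\Big)\|G_t\|_F^2.\tag{8}$$

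*Proof.* See Appendix A.2. ∎

Averaging (8) over the family removes the common part of the gain and leaves only the low-rank correction. This yields our main lower bound.

**Theorem 2.** *Let Assumption 3 hold. Suppose that one rule with $d+k$ registers serves every member of a nonempty set $\mathcal O'\subseteq\mathcal O$ at level $\Lambda$. Then $\Lambda\ge1$, and every $\bar O$ in the closed convex hull of $\mathcal O'$ satisfies*

$$\Lambda\,\big(\sqrt{8k}+\|\bar O\|_F\big)^2\ge d.\tag{9}$$

*Proof.* See Appendix A.3. ∎

## 5 Rates of Off-Policy and On-Policy Evaluation

### 5.1 Off-Policy Data

**Corollary 1.** *Let $\sigma\le\gamma^2/(8d)$. Then $\mathcal R^*_{\rm off}(0)=\infty$, and for $k\ge1$,*

$$\frac1{18}\Big\lceil\frac dk\Big\rceil\frac\nu{\sigma^2}\le\mathcal R^*_{\rm off}(k)\le\Big\lceil\frac dk\Big\rceil\frac\nu{\sigma^2}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, we use $d$ copies of a variant of the two-state divergence example (Sutton and Barto, 2018, Section 11.2). Under $Q$, draw $i$ uniformly from $\{1,\dots,d\}$ and an independent uniform sign $\xi$. Set

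$$\phi=\frac\gamma2e_i,\qquad \phi'=\frac{1-\xi}2e_i,\qquad\text{so that}\quad\psi=\frac\gamma2\xi e_i.\tag{10}$$

Let $\kappa=\gamma^2/(4d)$, $\rho=\sigma/\kappa\le1/2$ and $f_{\pm I}=1\pm\rho\xi$. Since $\mathbb E_Q[1/f_{\pm I}\mid i]=(1-\rho^2)^{-1}\le4/3$, Assumption 3 holds with $\mathcal O=\{I,-I\}$.

A rule with worst-case risk below $\tau\Lambda$ serves both matrices at level $\Lambda$. Theorem 2 with $\bar O=0$ gives $8k\Lambda\ge d$, which is impossible for $k=0$. For $k\ge1$, we obtain $\Lambda\ge\max\{1,d/(8k)\}\ge\lceil d/k\rceil/9$. ∎

In this family, a user who knows one sign can select a good rule. The next result shows that tuning does not help in general. We allow an oracle that knows the entire problem to choose among $2^m$ rules.

**Corollary 2.** *Let $\sigma\le\gamma^2/(8d^{3/2})$. For every collection $\mathcal L$ of at most $2^m$ linear rules with $d+k$ registers,*

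$$\sup_{P\in\mathcal P_{\rm off}}\ \min_{\text{rules in }\mathcal L}\mathcal R(P)\ge\frac1{26}\cdot\frac d{k+m/d}\cdot\frac\nu{\sigma^2}.$$

*Proof.* Under $Q$, draw $i$ uniformly and, independently, $\xi$ uniformly from $\{\pm1\}^d$. Let $\rho=4d^{3/2}\sigma/\gamma^2\le1/2$, and set

$$\phi=\frac\gamma2e_i,\qquad \phi'=\frac12\Big(e_i-\frac\xi{\sqrt d}\Big),\qquad f_O=\prod_{l=1}^d(1+\rho\,O_{il}\,\xi_l).$$

Then $\psi=\gamma\xi/(2\sqrt d)$ and $\mathbb E_Q[f_O\xi_l\mid i]=\rho O_{il}$. Also,

$$\mathbb E_Q[1/f_O\mid i]=\prod_l(1-\rho^2O_{il}^2)^{-1}\le(1-\rho^2)^{-1}\le\tfrac43.$$

So Assumption 3 holds with $\mathcal O$ equal to the whole orthogonal group.

Suppose that the left side of the claim is below $\tau\Lambda$. A ball is not covered by finitely many hyperplanes, so every $O$ is served at level $\Lambda$ by some rule in $\mathcal L$. Hence one rule serves a set whose closure has Haar probability at least $2^{-m}$. Let $\bar O$ be the conditional mean of a Haar matrix on this closure.

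We bound $\bar O$ by a standard Gaussian comparison (see Tropp, 2012). A standard Gaussian $d\times d$ matrix has a polar decomposition $OS$, where $O$ is Haar distributed and independent of $S$, and $\mathbb ES=sI$. We have $\mathbb E\operatorname{tr}S^2=d^2$ and $\mathbb E\operatorname{tr}S^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $d^6\le(sd)^2\cdot3d^3$, so $s^2\ge d/3$.

By Jensen's inequality, $\mathbb E\exp(s\langle X,O\rangle)\le\exp(\|X\|_F^2/2)$ for every matrix $X$. Restricting to the closure and applying Jensen's inequality again gives

$$\exp(s\langle X,\bar O\rangle)\le2^m\exp(\|X\|_F^2/2).$$

The choice $X=s\bar O$ yields $\|\bar O\|_F^2\le2m\ln2/s^2\le5m/d$. By (9) and Cauchy–Schwarz, $13(k+m/d)\Lambda\ge d$. ∎

### 5.2 On-Policy Data

On-policy, TD converges without auxiliary registers. Nevertheless, any linear rule needs a constant fraction of a second vector to match LSTD uniformly in the horizon. We read $\lceil d/0\rceil$ as $\infty$.

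**Corollary 3.** *Let $d$ be even, $\gamma\ge1/2$ and $\sigma\le\sqrt{1-\gamma}/(5d)$. For $k\ge0$, put $B=\min\{\lceil d/k\rceil,1/(1-\gamma)\}$. Then*

$$\frac B{262}\cdot\frac\nu{\sigma^2}\le\mathcal R^*_{\rm on}(k)\le8B\,\frac\nu{\sigma^2}.$$

*Proof.* Appendix A.4 shows that TD attains the risk $8\nu/((1-\gamma)\sigma^2)$. Together with Theorem 1, this gives the upper bound.

For the lower bound, let $\epsilon=1-\gamma$, $n=\lceil2\pi/\sqrt\epsilon\rceil$ and $\omega=2\pi/n$. Split $\mathbb R^d$ into $d/2$ coordinate planes. In each plane, place a regular $n$-gon of radius $a$ centered at the origin. Under $Q$, let $\phi$ be a uniform vertex, and let $\phi'$ be its rotation by $\xi\omega$ for an independent uniform sign $\xi$.

Under the densities $1\pm\xi/2$, both $\phi$ and $\phi'$ remain uniform, so the problems are on-policy. Assumption 3(i) holds with $\kappa=a^2/d$. If $S$ denotes the quarter turn in every plane, then

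$$A=\kappa(\alpha I\pm\beta S),\qquad \alpha=1-\gamma\cos\omega\le\tfrac32\epsilon,\qquad \beta=\tfrac\gamma2\sin\omega\ge\tfrac15\sqrt\epsilon.$$

Here we used $0.89\sqrt\epsilon\le\omega\le\sqrt\epsilon$ and $\sin\omega\ge\frac{11}{12}\omega$.

The bound on $\sigma$ lets us choose $a\le1$ with $\kappa\sqrt{\alpha^2+\beta^2}=\sigma$. Then $A=\sigma O_\pm$ with $O_\pm$ orthogonal, and their midpoint satisfies $\|\bar O\|_F^2\le d\alpha^2/\beta^2\le57\epsilon d$. For a rule with worst-case risk below $\tau\Lambda$, Theorem 2 gives

$$\Lambda\ge\max\Big\{1,\frac d{65(k+\epsilon d)}\Big\}\ge\max\Big\{1,\frac{\min\{d/k,1/\epsilon\}}{130}\Big\}\ge\frac B{131}.\qquad∎$$

## 6 Memory of Time-Invariant Rules

Classical methods apply the same update at every step and vary only the step-sizes. They have the form

$$x_{t+1}=x_t+D_t\big(r_t\,h(\phi_t,\phi_t')-M(\phi_t,\phi_t')\,x_t\big),\qquad\theta_t=Lx_t,\tag{11}$$

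where $D_t$ is a positive diagonal matrix. Put $\bar M=\mathbb EM$ and $\bar h=\mathbb E[rh]$. We call the rule *sound* on a problem if $\det\bar M>0$ and $L\bar M^{-1}\bar h=\theta_*$.

The second condition says that the equilibrium is correct. The first follows from the usual notions of stability. If $D_t=\alpha_tD$ and the mean iterate forgets its initial value, then $D\bar M$ has no real eigenvalue in $(-\infty,0]$, so its determinant is positive. With two time-scales, the standard hypothesis is that the fast block and its Schur complement have spectra in the open right half-plane (Konda and Tsitsiklis, 2004). Their determinants are then positive, and their product is $\det\bar M$.

**Theorem 3.** *Suppose that a rule (11) with $N$ registers is sound on every problem that satisfies Assumption 1(i) and has $A$ nonsingular. Then $N\ge2d$. GTD attains this bound.*

*Proof.* Fix distinct $s_1,\dots,s_d\in(-\frac12,\frac12)$. For $s$ in the same interval, use the features (10) with $i$ uniform, $\mathbb E[\xi\mid i]=s-s_i$ and $r=1$. Then

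$$A(s)=\frac{\gamma^2}{4d}\operatorname{diag}(s-s_i),\qquad \theta_{*,i}(s)=\frac2{\gamma(s-s_i)}.$$

The law of a transition is affine in $s$, and hence so are $\bar M(s)$ and $\bar h(s)$. Therefore $p(s)=\det\bar M(s)$ is a polynomial of degree at most $N$. By soundness, it is positive on the interval outside $\{s_1,\dots,s_d\}$.

If $p(s_i)\ne0$, then $L\bar M(s)^{-1}\bar h(s)$ is bounded near $s_i$, whereas $\theta_*(s)$ is not. Thus every $s_i$ is a root. Since $p$ does not change sign there, each root is at least double, and $N\ge2d$.

For GTD (4), with state $(\theta,z)$,

$$\bar M=\begin{pmatrix}0&-A^\top\\A&I\end{pmatrix}.$$

Its determinant is $\det(A^\top A)>0$, and the equilibrium is $(\theta_*,0)$. ∎

## 7 Discussion

The second vector of GTD plays two roles. It stabilizes the iteration, and a time-invariant rule needs all $d$ of its coordinates for this purpose. With a schedule, one scalar provides stability. The vector also retains information about recent rewards, and no schedule replaces this role: reducing it from $d$ to $k$ coordinates multiplies the sample complexity by $\Theta(d/k)$.

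Our rates are asymptotic, and we have not optimized the transient of Algorithm 1. The lower bounds concern linear rules with deterministic schedules that are accurate at all large times. Corollary 2 allows tuning to the problem, but it does not cover every nonlinear rule. The proof of Theorem 2 also uses accuracy in every direction. The optimal trade-off remains open for the error summed over directions, and for a rule judged at a single known time.

## References

Arjevani Y, Shalev-Shwartz S, Shamir O (2016) On lower and upper bounds in smooth and strongly convex optimization. JMLR 17.

Baird L (1995) Residual algorithms: Reinforcement learning with function approximation. ICML.

Bradtke SJ, Barto AG (1996) Linear least-squares algorithms for temporal difference learning. Machine Learning 22.

Chung KL (1954) On a stochastic approximation method. Annals of Mathematical Statistics 25.

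Elfving T (1980) Block-iterative methods for consistent and inconsistent linear equations. Numerische Mathematik 35.

Ghiassian S, Patterson A, Garg S, Gupta D, White A, White M (2020) Gradient temporal-difference learning with regularized corrections. ICML.

Konda VR, Tsitsiklis JN (2004) Convergence rate of linear two-time-scale stochastic approximation. Annals of Applied Probability 14.

Kumar H, Koppel A, Ribeiro A (2023) On the sample complexity of actor-critic method for reinforcement learning with function approximation. Machine Learning 112. arXiv:1910.08412.

Nair GN, Evans RJ (2004) Stabilizability of stochastic linear systems with finite feedback data rates. SIAM Journal on Control and Optimization 43.

Polyak BT, Juditsky AB (1992) Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization 30.

Qian X, Zhang S (2025) Revisiting a design choice in gradient temporal difference learning. ICLR. arXiv:2308.01170.

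Sharan V, Sidford A, Valiant G (2019) Memory-sample tradeoffs for linear regression with small error. STOC.

Steinhardt J, Duchi J (2015) Minimax rates for memory-bounded sparse linear regression. COLT.

Sutton RS (1988) Learning to predict by the methods of temporal differences. Machine Learning 3.

Sutton RS, Barto AG (2018) Reinforcement Learning: An Introduction, 2nd edn. MIT Press.

Sutton RS, Szepesvári C, Maei HR (2008) A convergent O(n) algorithm for off-policy temporal-difference learning with linear function approximation. NIPS.

Sutton RS, Maei HR, Precup D, Bhatnagar S, Silver D, Szepesvári C, Wiewiora E (2009) Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML.

Sutton RS, Mahmood AR, White M (2016) An emphatic approach to the problem of off-policy temporal-difference learning. JMLR 17.

Tropp JA (2012) A comparison principle for functions of a uniformly random subspace. Probability Theory and Related Fields 153.

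Tsitsiklis JN, Van Roy B (1997) An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control 42.

Yao H (2023) A new gradient TD algorithm with only one step-size: Convergence rate analysis using L-λ smoothness. arXiv preprint.

## Appendix

We use the following form of the lemma of Chung (1954). If $a_j\ge0$, $\alpha>p>0$ and $\beta\ge0$, then

$$a_{j+1}\le\Big(1-\frac{\alpha+o(1)}j\Big)a_j+\frac{\beta+o(1)}{j^{p+1}}\quad\Longrightarrow\quad\limsup_j j^pa_j\le\frac\beta{\alpha-p}.\tag{12}$$

Constants $C$ may depend on the problem and on the algorithm, but not on time.

### A.1 Proof of Theorem 1

Fix sweep $j$. Let $\hat A_i$ and $\hat g_i$ be the averages of $A_t$ and $g_t$ over the $i$th read phase. Let $\tilde A_i$ be the average of $A_t$ over the $i$th write phase. Denote the error $\theta-\theta_*$ by $\Delta_j$ at the start of the sweep, and by $\Delta_{j,i}$ at the start of block $i$. The weights are fixed during a read phase and $z$ is fixed during a write phase, so

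$$\Delta_{j,i+1}=\Delta_{j,i}+\eta_j\tilde A_i^\top\Pi_i\big(\hat g_i-\hat A_i\Delta_{j,i}\big).\tag{13}$$

Put

$$\delta_j=\sum_i\big(\|\hat A_i-A\|+\|\tilde A_i-A\|\big),\qquad s_j=\sum_i\|\hat g_i\|.$$

By Lemma 1, conditionally on the history before the sweep, $\mathbb E\delta_j^2\le Cj^{-2}$ and $\mathbb Es_j^2\le Cj^{-3}$.

The matrices $A_t$ are bounded. Hence, at any time in block $i$, the weights have moved by at most $C\eta_j(\|\Delta_{j,i}\|+\|\hat g_i\|)$ since the block began. Iterating over the $q$ blocks, at every time $t$ in the sweep,

$$\|\theta_t-\theta_*-\Delta_j\|\le C\eta_j(\|\Delta_j\|+s_j).\tag{14}$$

Sum (13) over $i$, and use (14) and $\sum_i\Pi_i=I$. This gives

$$\Delta_{j+1}=(I-\eta_jA^\top A)\Delta_j+\eta_j\sum_i\tilde A_i^\top\Pi_i\hat g_i+\eta_jv_j,\tag{15}$$

where $\|v_j\|\le C\delta_j\|\Delta_j\|+C\eta_j(\|\Delta_j\|+s_j)$. For large $j$, we also have $\|I-\eta_jA^\top A\|\le1-\eta_j\sigma^2$.

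**Part (i).** For large $j$, (15) implies

$$\|\Delta_{j+1}\|\le(1-\eta_j\sigma^2+u_j)\|\Delta_j\|+u_j,\qquad u_j=C\eta_j(\delta_j+s_j+\eta_j).$$

Since $\mathbb Eu_j=O(j^{-2})$, the sum $\sum_ju_j$ is finite almost surely. On this event $\Delta_j$ is bounded, so $u_j(\|\Delta_j\|+1)$ is summable. Because $\sum_j\eta_j=\infty$, it follows that $\Delta_j\to0$. The variables $s_j$ are bounded, so (14) gives $\theta_t\to\theta_*$.

**Part (ii).** Write $|X|=(\mathbb E\|X\|^2)^{1/2}$. Let $\bar g_i$ be the conditional mean of $\hat g_i$ at the start of its read phase, and set

$$n_j=A^\top\sum_i\Pi_i(\hat g_i-\bar g_i).$$

The summands are martingale differences and $\sum_i\Pi_i^2=I$. Lemma 1 therefore gives

$$\mathbb E[n_jn_j^\top]\preceq(\nu j^{-3}+Cj^{-9/2})A^\top A.\tag{16}$$

Rewrite (15) as $\Delta_{j+1}=(I-\eta_jA^\top A)\Delta_j+\eta_jn_j+\eta_jv_j'$, where

$$v_j'=v_j+\sum_i(\tilde A_i-A)^\top\Pi_i\hat g_i+A^\top\sum_i\Pi_i\bar g_i.$$

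Each write phase follows its read phase. Conditioning at the start of the write phase gives $|(\tilde A_i-A)^\top\Pi_i\hat g_i|\le Cj^{-1}j^{-3/2}$. Also, $\|\bar g_i\|\le Cj^{-3}$. Thus

$$|v_j'|\le C\big(|\Delta_j|/j+j^{-5/2}\big).\tag{17}$$

Define $y_1=0$ and $y_{j+1}=(I-\eta_jA^\top A)y_j+\eta_jn_j$. By (16) and induction, $\mathbb E[y_jy_j^\top]$ is dominated by a matrix that is diagonal in an eigenbasis of $A^\top A$. Its entry $a_j$ for an eigenvalue $\lambda\ge\sigma^2$ obeys

$$a_{j+1}=(1-\eta\lambda/j)^2a_j+\eta^2\lambda\,(\nu+o(1))\,j^{-5}.$$

Since $\eta\lambda\ge4$, (12) gives

$$\limsup_jj^4a_j\le\frac{\eta^2\lambda\nu}{2\eta\lambda-4}\le\eta\nu.\tag{18}$$

In particular, $|y_j|=O(j^{-2})$. By (17), for large $j$,

$$|\Delta_{j+1}-y_{j+1}|\le\Big(1-\frac4j+\frac C{j^2}\Big)|\Delta_j-y_j|+Cj^{-7/2}.$$

Hence $|\Delta_j-y_j|=O(j^{-5/2})$ by (12). Then (14) shows that $|\theta_t-\theta_*-y_j|=O(j^{-5/2})$ throughout sweep $j$. With (18), this gives $\mathcal R_t\le(\eta\nu+o(1))j^{-4}$.

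Sweep $j$ uses $q(j^3+j^2)$ transitions, so $t=(q/4+o(1))j^4$ during that sweep. Therefore $\mathcal R(P)\le q\eta\nu/4=q\nu/\sigma^2$. ∎

### A.2 Proof of Lemma 3

Put $U_t=L_tW_t$. Finite asymptotic risk implies $\mathbb E\theta_t\to\vartheta$. This holds on an affinely spanning set of $\vartheta$, so subtracting the means in Lemma 2 gives $T_t=U_tJ_t\to I$. Lemma 2 also gives $\mathcal R_t\ge\tau\|U_t\|^2$, and hence

$$\limsup_t\,t\|U_t\|^2<\Lambda.\tag{19}$$

From now on $t$ is large. Let $\mathcal W_t$ be the row space of $W_t$, which has dimension at most $d+k$. Let $P_t$ be the orthogonal projector onto it. Since $U_tP_tJ_t=T_t$ is invertible, $P_tJ_t$ has rank $d$. Define

$$\Gamma_t=(J_t^\top P_tJ_t)^{-1},\qquad V_t=\Gamma_tJ_t^\top P_t.$$

The rows of $V_t$ lie in $\mathcal W_t$, and we have $V_tJ_t=I$ and $V_tV_t^\top=\Gamma_t$.

The matrix $P_tJ_t\Gamma_tJ_t^\top P_t$ is an orthogonal projector. Consequently, every matrix $V$ with rows in $\mathcal W_t$ satisfies the Gauss–Markov inequality

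$$VV^\top\succeq(VJ_t)\,\Gamma_t\,(VJ_t)^\top.\tag{20}$$

Taking $V=T_t^{-1}U_t$ and using (19) gives $\Gamma_t\preceq(\Lambda/t)I$. On the other hand, $J_t^\top P_tJ_t\preceq tI$, so $\Lambda\ge1$.

Write $V_{t+1}=[V',G_t]$, where $G_t$ consists of the last $d$ columns.

**Rank constraint.** The rows of $T_{t+1}V_{t+1}-U_{t+1}$ lie in the kernel of the map $y\mapsto yJ_{t+1}$ on $\mathcal W_{t+1}$. This map has rank $d$, so its kernel has dimension at most $k$. By (6), the last $d$ columns of $T_{t+1}V_{t+1}-U_{t+1}$ form the matrix $T_{t+1}G_t-L_{t+1}H_tO$. This proves (7).

**Volume inequality.** By (6), the rows of $V'$ lie in $\mathcal W_t$. Moreover, $V'J_t=I-G_t$. Hence (20) gives

$$\Gamma_{t+1}-G_tG_t^\top=V'V'^\top\succeq(I-G_t)\,\Gamma_t\,(I-G_t)^\top.\tag{21}$$

In particular, $\|G_t\|^2\le\Lambda/t\le1/4$, and both sides of (21) are positive definite. By concavity of $\log\det$,

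$$\log\det(\Gamma_{t+1}-G_tG_t^\top)\le\log\det\Gamma_{t+1}-\operatorname{tr}(\Gamma_{t+1}^{-1}G_tG_t^\top)\le\log\det\Gamma_{t+1}-\frac t\Lambda\|G_t\|_F^2.$$

For $n\ge2$, we have $|\operatorname{tr}G_t^n|\le2^{2-n}\|G_t\|_F^2$. Therefore

$$\log\det(I-G_t)=-\sum_{n\ge1}\frac{\operatorname{tr}G_t^n}n\ge-\operatorname{tr}G_t-\|G_t\|_F^2.$$

Taking $\log\det$ in (21) and substituting these two bounds proves (8). ∎

### A.3 Proof of Theorem 2

The bound $\Lambda\ge1$ is part of Lemma 3. By continuity, it suffices to prove (9) for a finite convex combination $\bar O=\sum_ap_aO_a$ of members of $\mathcal O'$. Apply Lemma 3 to each $O_a$, and mark the resulting matrices with the superscript $a$. For large $t$, put $F^a=T^a_{t+1}G^a_t$.

By (7), each matrix $F^aO_a^\top$ differs from $L_{t+1}H_t$ by a matrix of rank at most $k$. Since $L_{t+1}H_t$ does not depend on $a$, any two indices $a,c$ satisfy

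$$\operatorname{rank}\big(F^a-F^cO_c^\top O_a\big)\le2k.$$

Every square matrix $X$ has $\operatorname{tr}X\le\sqrt{\operatorname{rank}X}\,\|X\|_F$. Therefore

$$\operatorname{tr}F^a\le\operatorname{tr}(F^cO_c^\top O_a)+\sqrt{2k}\,\big(\|F^a\|_F+\|F^c\|_F\big).$$

Multiply by $p_ap_c$, sum over both indices, and use $\operatorname{tr}(F^cO_c^\top\bar O)\le\|F^c\|_F\|\bar O\|_F$. With $\ell=\sqrt{8k}+\|\bar O\|_F$, we obtain

$$\sum_ap_a\operatorname{tr}F^a\le\ell\sum_ap_a\|F^a\|_F.$$

There are finitely many indices and $T^a_t\to I$, so $\|F^a-G^a_t\|_F\le o(1)\|G^a_t\|_F$ uniformly in $a$. It follows that

$$\sum_ap_a\operatorname{tr}G^a_t\le(\ell+o(1))\sum_ap_a\|G^a_t\|_F.\tag{22}$$

Define the potential $\Psi_t=-\sum_ap_a\log\det\Gamma_t^a$. By (8) and (22),

$$\Psi_{t+1}-\Psi_t\le\max_{g\ge0}\Big\{2(\ell+o(1))\,g-\Big(\frac t\Lambda-2\Big)g^2\Big\}=\frac{\Lambda\ell^2+o(1)}t.$$

Summing gives $\Psi_t\le(\Lambda\ell^2+o(1))\log t$. On the other hand, $\Gamma_t^a\preceq(\Lambda/t)I$ gives $\Psi_t\ge d\log(t/\Lambda)$. Dividing by $\log t$ and letting $t\to\infty$ yields $\Lambda\ell^2\ge d$. ∎
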